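# Correcting CondOT Once: Universal Gaussian Sampling and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian targets, midpoint sampling with the conditional optimal transport (CondOT) schedule has squared Wasserstein error of order $S^{-6}$ after $S$ uniform steps. Levy and Elad remove this error with a noise schedule that is recalibrated for each covariance and each $S$. We ask how far a single schedule, independent of both, can go. The answer changes sharply at Hölder smoothness $3/2$. Above this threshold, CondOT is the unique optimal monotone schedule: every other one has error at least of order $S^{-4}$ along a subsequence, outside a locally finite set of variances. Below the threshold, we construct one strictly decreasing schedule, arbitrarily close to CondOT, whose error is $O(\exp(-S^c))$ for every nondegenerate Gaussian. The same schedule samples every such Gaussian with a rational covariance matrix exactly, in every dimension, at all sufficiently large budgets. More generally, a set of variances can be made exact in this sense if and only if it is countable.

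## 1 Introduction

A flow matching sampler (Lipman et al., 2023) integrates an ordinary differential equation whose coefficients are set by a schedule. The schedule is usually fixed once and then used with many targets and many step counts. Its numerical quality therefore has to be judged on all of them together.

Levy and Elad (2026) analyzed the explicit midpoint sampler on Gaussian targets. They found that CondOT is superconvergent, with squared error $\Theta(S^{-6})$ in place of the generic $O(S^{-4})$. They also proved that for each covariance and each large budget $S$, some polynomial correction of CondOT gives zero error. Their correction requires the covariance spectrum and changes whenever $S$ changes. Is this dependence necessary, or can CondOT be corrected once for all targets and budgets?

We first prove a lower bound. If a monotone noise schedule has a Hölder continuous derivative with exponent greater than $1/2$, then superconvergence on an accumulating set of variances forces it to be CondOT. Within this class, the rate $S^{-6}$ cannot be improved for all Gaussians, and no other schedule matches it.

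We then show that the exponent $1/2$ is sharp. For every smaller exponent, there is a fixed monotone schedule that converges faster than any power of $S$ on all Gaussians. It is also eventually exact on all Gaussians with rational covariance. For these targets the quantifiers in the calibration theorem of Levy and Elad can be exchanged, so that the schedule is chosen before the dimension, the target and the budget.

The threshold has an arithmetic origin. Grids with different step counts share evaluation times, so a correction made for one budget disturbs its multiples. We repair these disturbances by changing the slope of the schedule by about $S^{-1}$ on intervals of length about $S^{-2}$. This scaling corresponds to Hölder exponent $1/2$.

## 2 Problem Setup and Sampling Error

**Targets and schedules.** Let $z\sim\mathcal N(\bar z,\Sigma)$ in $\mathbb R^d$, where $\Sigma\succ0$ throughout, and let $\epsilon\sim\mathcal N(0,I)$ be independent of $z$. We use the path $X_t=tz+\beta(t)\epsilon$ and its exact field $u_t(x)=\mathbb E[\dot X_t\mid X_t=x]$.

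We call $\beta$ *admissible* if $\beta\in C^1([0,1])$, $\beta(0)=1$ and $\beta(1)=0$. This is the class used by Levy and Elad. CondOT is $\beta(t)=1-t$. For $0<\gamma\le1$, the space $C^{1,\gamma}$ has norm

$$
\|f\|_{1,\gamma}=\|f\|_\infty+\|\dot f\|_\infty+\sup_{t\ne t'}\frac{|\dot f(t)-\dot f(t')|}{|t-t'|^\gamma}.
$$

**Midpoint sampling.** For a budget $S$, set $h=1/S$, $t_n=nh$ and $m_n=(n+\frac12)h$. The sampler starts from $Y_0=\epsilon$ and iterates

$$
Y_{n+1}=Y_n+h\,u_{m_n}\!\Big(Y_n+\tfrac h2u_{t_n}(Y_n)\Big).
$$

We write $J_S$ for the squared $2$-Wasserstein distance between the law of $Y_S$ and the target.

**The scalar error.** For an eigendirection of variance $s$, define

$$
v(t;s)=\beta(t)^2+st^2,\qquad A(t;s)=\frac{\dot v(t;s)}{2v(t;s)},
$$

$$
g_n(s)=1+hA(m_n;s)+\frac{h^2}2A(m_n;s)A(t_n;s),\qquad D_S(s)=\prod_{n=0}^{S-1}g_n(s).
$$

Levy and Elad (2026, Proposition 2 and Appendix A) show that, for every admissible schedule,

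$$
Y_S=\bar z+D_S(\Sigma)\epsilon,\qquad J_S=\sum_{j=1}^d\big(|D_S(s_j)|-\sqrt{s_j}\big)^2,\tag{1}
$$

where $s_1,\dots,s_d$ are the eigenvalues of $\Sigma$.

The functions $A$ and $g_n$ are holomorphic in $s\in\mathbb C\setminus(-\infty,0]$. With the principal logarithm,

$$
\int_0^1A(t;s)\,dt=\tfrac12\log s\tag{2}
$$

for every admissible schedule. Whenever $|g_n(s)-1|<1$ for all $n$, we use the logarithmic error

$$
e_S(s)=\sum_{n=0}^{S-1}\log g_n(s)-\tfrac12\log s .
$$

It is defined for all large $S$ and satisfies $D_S(s)=\sqrt s\,\exp(e_S(s))$.

## 3 Optimality of CondOT Above the Threshold

CondOT has $J_S=\Theta(S^{-6})$ for every target (Levy and Elad, 2026, Corollary 4). The four fixed alternatives examined in that paper have $J_S=\Theta(S^{-4})$. Our first result shows that every sufficiently regular monotone alternative loses superconvergence.

**Theorem 1.** *Let $\gamma>1/2$, and let $\beta\in C^{1,\gamma}$ be admissible, nonincreasing and different from CondOT. Then the set*

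$$
Z=\{s>0:\ e_S(s)=o(S^{-2})\text{ as }S\to\infty\}
$$

*has no accumulation point in $(0,\infty)$. Every Gaussian target with a covariance eigenvalue outside $Z$ satisfies*

$$
\limsup_{S\to\infty}S^4J_S>0 .
$$

Appendix A contains the proof. The error expansion of Levy and Elad has leading coefficient proportional to $\int_0^1\dddot v/v\,dt$, but here even $\ddot v$ need not exist. We instead combine the errors at different budgets by Möbius inversion. If $Z$ accumulates, this shows that $\int_0^1A(t;s)^3\,dt$ is a rational function of $s$. Its jump across the negative axis must then vanish, which forces $\beta^2$ to be piecewise quadratic and leads to CondOT.

## 4 Universal Calibration Below the Threshold

Our main result shows that the conclusion of Theorem 1 fails, by more than any power of $S$, as soon as $\gamma<1/2$.

**Theorem 2.** *For every $\gamma\in(0,1/2)$ there is $c>0$ with the following property. Given a countable set $\mathcal E\subset(0,\infty)$ and $\varepsilon>0$, there is an admissible, strictly decreasing schedule $\beta$ with $\|\beta-(1-t)\|_{1,\gamma}<\varepsilon$ such that:*

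*(a) For every $\kappa\ge1$ there is $S_0$ such that, in every dimension $d$, every Gaussian with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ satisfies*

$$
J_S\le d\exp(-S^c)\qquad\text{for all }S\ge S_0 .
$$

*(b) Every Gaussian whose covariance eigenvalues lie in $\mathcal E$ satisfies*

$$
Y_S=\bar z+\Sigma^{1/2}\epsilon,\qquad J_S=0,
$$

*for all sufficiently large $S$.*

The schedule does not depend on $S$, $d$, $\kappa$ or the target. Only the budget from which the conclusions hold depends on the spectrum. When $\mathcal E$ is the set of positive algebraic numbers, part (b) covers every covariance matrix with rational entries.

Appendix B gives the construction. Each budget $S$ has evaluation times that no smaller budget uses, namely the fractions with reduced denominator $2S$. We adjust $\dot\beta$ at these times to cancel a growing number of moments of $e_S$. The main difficulty is to bound the effect of these adjustments on all later budgets, and we do so with Ramanujan sums.

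Together, the two theorems identify the limits of calibration by a fixed schedule.

**Corollary 3.** *For $\gamma\in(0,1]$ with $\gamma\ne1/2$, the following are equivalent:*

1. *$\gamma<1/2$.*
2. *Some nonincreasing admissible $\beta\in C^{1,\gamma}$ has $J_S=o(S^{-6})$ for every Gaussian.*
3. *Some nonincreasing admissible $\beta\in C^{1,\gamma}$ samples each Gaussian with rational covariance exactly at all sufficiently large budgets.*

*Moreover, a set $\mathcal E\subset(0,\infty)$ has an admissible schedule with property (b) of Theorem 2 if and only if it is countable.*

*Proof.* Theorem 2 shows that the first statement implies the others. Suppose $\gamma>1/2$. CondOT violates statements 2 and 3 because its error is $\Theta(S^{-6})$. Every other schedule in the class violates them at some rational variance, by Theorem 1.

Countability is sufficient by Theorem 2. For necessity, fix $\beta$ and $S$. The function $D_S$ is rational, and $s$ is not the square of a rational function, so $D_S(s)^2=s$ has finitely many solutions. Their union over $S$ is countable. ∎

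## 5 Related Work and Scope

The closest work is Levy and Elad (2026). We use their setting, their formula (1), and their idea of calibrating the logarithmic error by inverting its linear response to the schedule. Their corrections depend on both the spectrum and the budget. Claustre et al. (2026) obtain exact Euler sampling on every grid from the Gaussian Wasserstein geodesic, which needs a target-dependent schedule in each eigendirection. Hurault et al. (2026) cancel the leading Euler–Maruyama error in one eigendirection.

Liu (2026) and Becker et al. (2026) relate Gaussian sampling to rational approximation. Becker et al. attain the minimax complexity $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$ for total variation error $\varepsilon$ and condition number $\kappa$, among oblivious score-span algorithms. Their exponential rate is faster than that of Theorem 2(a). It uses a schedule and a modified discretization that both depend on the spectral interval. Theorem 2 keeps the standard solver and grid, uses no spectral interval, and also gives zero error on a dense set of targets.

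Both proofs borrow from classical work on Riemann sums. Recovering Fourier coefficients from quadrature errors by Möbius inversion appears in Lyness (1970), and converse theorems for the trapezoidal rule were proved by Brass (1978) and Rahman and Schmeisser (1990). In the other direction, Besicovitch (1961) and Bateman and Chowla (1963) found continuous functions whose Riemann sums all vanish without being forced to by symmetry. Those examples suggested our construction. They concern linear quadrature of one function, whereas we control a nonlinear product for a continuum of variances, with a prescribed Hölder exponent.

## 6 Conclusion

Among monotone schedules fixed in advance, CondOT is uniquely optimal for Gaussian midpoint sampling above smoothness $3/2$. Below that smoothness, an arbitrarily small correction gives stretched exponential convergence for every Gaussian and eventual exactness on any prescribed countable set of variances.

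These are asymptotic results for exact fields and uniform grids. Our exponent $c$ is small and our budget thresholds are very large, so we do not propose the schedule for practical use. We leave open the endpoint $\gamma=1/2$, the best value of $c$, and the case of smooth nonmonotone schedules.

## Appendix A. Optimality of CondOT Above the Threshold

This appendix proves Theorem 1. In both appendices, $\mu$ is the Möbius function and $\tau(n)$ is the number of divisors of $n$. We use the divisor bound $\tau(n)=O_\eta(n^\eta)$, valid for every $\eta>0$ (Hardy and Wright, 2008, Chapter XVIII).

The last assertion of the theorem follows from (1) and the definition of $Z$. For the first, let $\beta\in C^{1,\gamma}$ be admissible and nonincreasing, with $1/2<\gamma<1$ without loss of generality. We assume that $Z$ accumulates in $(0,\infty)$ and show that $\beta(t)=1-t$.

### A.1 Superconvergence forces a rational integral

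**Lemma A.1.** *On $\mathbb C\setminus(-\infty,0]$, the function $I(s)=\int_0^1A(t;s)^3\,dt$ agrees with a real rational function whose finite poles lie in $\{0,-4\beta(1/2)^2\}$.*

*Proof.* **Step 1: Expand the error without differentiating the field.** Fix $s\in Z$. With $a=A(m_n)$ and $b=A(t_n)$,

$$
\log g_n=ha+\frac{h^2}4(b^2-a^2)-\frac{h^2}4(a-b)^2+h^3\Big(\frac{a^3}3-\frac{a^2b}2\Big)+O(h^4).
$$

Since $A$ is $\gamma$-Hölder, the terms containing $(a-b)^2$ sum to $O(h^{1+2\gamma})=o(h^2)$. The cubic terms sum to $-h^2I(s)/6+o(h^2)$.

For a $\gamma$-Hölder function $F$ on $[0,1]$, put $c_F(n)=2\int_0^1F(t)\cos(2\pi nt)\,dt$. These are the cosine coefficients of $(F(t)+F(1-t))/2$, whose periodic extension is even and $\gamma$-Hölder. Bernstein's estimate (Zygmund, 2003, Chapter VI, §3) gives

$$
\sum_{N\le n<2N}|c_F(n)|=O(N^{1/2-\gamma}).
$$

Together with the divisor bound, this yields

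$$
\sum_{n\ge1}\tau(n)^2|c_F(n)|<\infty.\tag{A.1}
$$

We may therefore sum the cosine series over either grid:

$$
h\sum_{n<S}F(m_n)-\int_0^1F=\sum_{l\ge1}(-1)^lc_F(lS),
$$

$$
h\sum_{n<S}F(t_n)-\int_0^1F=\sum_{l\ge1}c_F(lS)-\frac h2\big(F(1)-F(0)\big).
$$

Apply these identities to $A$ and $A^2$. Using (2), $A(0)=\dot\beta(0)$ and $A(1)=1$, we obtain

$$
e_S(s)=\mathcal M(S)+r(S)-\frac{K(s)}{S^2}+o(S^{-2}),\tag{A.2}
$$

where

$$
\mathcal M(S)=\sum_{l\ge1}(-1)^lc_A(lS),\qquad r(S)=\frac1{2S}\sum_{l\text{ odd}}c_{A^2}(lS),\qquad K(s)=\frac{I(s)}6+\frac{1-\dot\beta(0)^2}8.
$$

By (A.1), $\sum_SS\,\tau(S)|r(S)|<\infty$.

**Step 2: Invert over the budgets.** Set $y(n)=c_A(n)-2c_A(2n)$. Comparing coefficients gives

$$
\mathcal M(2S)-\mathcal M(S)=\sum_{l\text{ odd}}y(lS).
$$

Möbius inversion over the odd integers, with absolute convergence supplied by (A.1), then gives

$$
y(n)=\sum_{l\text{ odd}}\mu(l)\big(\mathcal M(2ln)-\mathcal M(ln)\big).
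$$

Insert (A.2), and use $e_S(s)=o(S^{-2})$ and $\sum_{l\text{ odd}}\mu(l)l^{-2}=8/\pi^2$. The result is

$$
y(n)=-\frac{6K(s)}{\pi^2n^2}+o(n^{-2})+\tilde r(n),\qquad|\tilde r(n)|\le\sum_{l\ge1}|r(ln)|.\tag{A.3}
$$

In particular, $\sum_nn|\tilde r(n)|\le\sum_SS\,\tau(S)|r(S)|<\infty$.

Choose a real $\zeta\in C_c^\infty((1,2))$ with $\int\zeta(u)u^{-2}\,du=1$. Since $N\sum_{n\ge N}|\tilde r(n)|\to0$, equation (A.3) implies

$$
\lim_{N\to\infty}N\sum_n\zeta(n/N)\,y(n)=-\frac6{\pi^2}K(s)\qquad(s\in Z).\tag{A.4}
$$

**Step 3: Localize the average at three times.** The expression under the limit in (A.4) equals $N\int_0^1A(t;s)\mathcal F_N(t)\,dt$, where

$$
\mathcal F_N(t)=2\sum_n\zeta(n/N)\big(\cos2\pi nt-2\cos4\pi nt\big).
$$

Let $t_*$ be a point of $\{0,\frac12,1\}$ nearest to $t$. Poisson summation gives $|\mathcal F_N(t)|\le CN(1+N|t-t_*|)^{-4}$. Also,

$$
A(t;s)=\frac{\dot v(t;s)\big(2v(t_*;s)-v(t;s)\big)}{2v(t_*;s)^2}+A(t;s)\frac{\big(v(t;s)-v(t_*;s)\big)^2}{v(t_*;s)^2}.
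$$

For fixed $s$, the second term is $O(|t-t_*|^2)$, so it contributes $O(1/N)$ to (A.4). As a function of $s$, the contribution of the first term belongs to

$$
\mathcal V=\operatorname{span}_{\mathbb R}\Big\{s^jv(t_*;s)^{-2}:\ j\in\{0,1,2\},\ t_*\in\{0,\tfrac12,1\}\Big\}.
$$

This space does not depend on $N$. Its restriction to $Z$ is finite-dimensional, and hence closed under pointwise limits. Thus $K$ agrees on $Z$ with an element of $\mathcal V$. Since $Z$ accumulates, the identity theorem extends the agreement to the slit plane. ∎

### A.2 A rational integral forces CondOT

*Proof of Theorem 1.* **Step 1: Compute the jump across the negative axis.** Let $T\in(0,1]$ be the first zero of $\beta$, so that $\beta=0$ on $[T,1]$. Put $p(t)=\beta(t)^2/t^2$. Monotonicity gives $\dot p<0$ on $(0,T)$, and $p$ maps this interval onto $(0,\infty)$. We have $A=1/t+\dot p/(2(p+s))$, and therefore

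$$
A^3=\frac1{t^3}+\frac{3\dot p}{2t^2(p+s)}+\frac{3\dot p^2}{4t(p+s)^2}+\frac{\dot p^3}{8(p+s)^3}.\tag{A.5}
$$

Let $\phi$ be a real smooth function with compact support in $(0,\infty)\setminus\{p(1/2)\}$. By Lemma A.1,

$$
\lim_{\xi\downarrow0}\,-\frac1\pi\int\phi(u)\operatorname{Im}I(-u+i\xi)\,du=0.
$$

Choose a compact interval $I_0\subset(0,T)$ such that the interior of $p(I_0)$ contains $\operatorname{supp}\phi$. For $t\notin I_0$ and $u\in\operatorname{supp}\phi$, the value $v(t;-u)$ is real and uniformly bounded away from zero. These times contribute nothing to the limit.

On $I_0$ we use (A.5). The function $-\pi^{-1}\operatorname{Im}(p-u+i\xi)^{-1}$ is the Poisson kernel. Differentiating in $p$ shows that the first, second and third powers of $(p+s)^{-1}$ contribute $\phi(p)$, $-\phi'(p)$ and $\phi''(p)/2$ in the limit, uniformly on $I_0$. Hence

$$
\int_0^T\Big[\frac{3\dot p}{2t^2}\phi(p)-\frac{3\dot p^2}{4t}\phi'(p)+\frac{\dot p^3}{16}\phi''(p)\Big]dt=0.
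$$

**Step 2: Solve the resulting equation.** Let $t(u)$ be the inverse of $p$, and put $X(u)=\dot p(t(u))=1/t'(u)$. After a change of variables, the last identity says that

$$
(X^2)''+12(X/t)'+24/t^2=0\tag{A.6}
$$

in the sense of distributions on $(0,\infty)\setminus\{p(1/2)\}$.

Initially $t\in C^1$. If $t\in C^j$, then $X\in C^{j-1}$, and (A.6) gives $X^2\in C^j$. Since $X<0$, it follows that $X\in C^j$ and $t\in C^{j+1}$. Thus $t$ is smooth on this set.

We can now substitute $d/du=\dot p^{-1}d/dt$ in (A.6) and multiply by $t^2\dot p/2$:

$$
0=t^2\dddot p+6t\ddot p+6\dot p=\frac{d^3}{dt^3}\,\beta^2\qquad\text{on }(0,T)\setminus\{\tfrac12\}.
$$

Immediately to the left of $T$, the function $\beta^2$ is a positive quadratic with a double zero at $T$. So $\beta(t)=a(T-t)$ there, with $a>0$. If $T<1$, this contradicts the continuity of $\dot\beta$. Hence $T=1$, and $\beta^2$ is a $C^1$ function that is quadratic on each half of $[0,1]$.

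**Step 3: Exclude a knot at $1/2$.** Fix $s\in Z$. The field $A$ is now continuous, and smooth on each closed half of $[0,1]$. Let $j_0$ be the jump of $\dot A$ at $1/2$. Two integrations by parts give $c_{A^2}(n)=O(n^{-2})$ and

$$
2\pi^2n^2c_A(n)=\dot A(1)-\dot A(0)-(-1)^nj_0+o(1).
$$

The first estimate implies $\tilde r(n)=O(n^{-3})$, so $n^2y(n)$ converges by (A.3). The second gives

$$
2\pi^2n^2y(n)=\tfrac12\big(\dot A(1)-\dot A(0)\big)+\big(\tfrac12-(-1)^n\big)j_0+o(1).
$$

Therefore $j_0=0$. Since $\dot A=\ddot v/(2v)-2A^2$, the second derivative of $\beta^2$ has no jump either. Thus $\beta^2$ is a single quadratic, equal to $1$ at $0$ and with a double zero at $1$. As $\beta\ge0$, we conclude that $\beta(t)=1-t$. ∎

## Appendix B. Universal Calibration Below the Threshold

This appendix proves Theorem 2. We first define the corrections and bound their effect at all budgets. We then introduce the moments to be cancelled, calibrate one block of budgets, and iterate over blocks.

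For a complex function $F$ on $[0,1]$, let $\|F\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant. This norm is submultiplicative. Define

$$
E_S(F)=\sum_{n=0}^{S-1}F(m_n)-S\int_0^1F,\qquad\Delta(F)=\sup_{S\ge1}|E_S(F)|.
$$

Comparing $F(m_n)$ with the mean of $F$ over its step gives $\Delta(F)\le\operatorname{Var}(F)\le\|F\|_{\rm Lip}$, where $\operatorname{Var}$ is total variation.

### B.1 The corrections and their effect on other budgets

Let

$$
\mathcal P_S=\{a/(2S):\ 0<a<2S,\ \gcd(a,2S)=1\}.
$$

The midpoints of budget $S$ form the disjoint union of the sets $\mathcal P_{S/l}$ over odd divisors $l$ of $S$. Euler's function satisfies $\varphi(2S/l)\le\varphi(2S)$, so $S/\tau(S)\le|\mathcal P_S|\le S$. Möbius inversion gives

$$
E_S^*(F):=\sum_{m\in\mathcal P_S}F(m)-|\mathcal P_S|\int_0^1F=\sum_{l\mid S,\ l\text{ odd}}\mu(l)E_{S/l}(F).\tag{B.1}
$$

In particular, $|E_S^*(F)|\le\tau(S)\Delta(F)$.

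Fix once and for all a real $\chi\in C_c^\infty((-1,1))$ with $\chi(0)=0$ and $\chi'(0)=1$. Let $2\le N<Q$, $M>0$ and $w=1/(10Q^2)$. An *$(N,Q,M)$-correction* is a function

$$
\delta(t)=\sum_{N\le S<Q}\ \sum_{m\in\mathcal P_S}\psi_S(m)\,w\,\chi\Big(\frac{t-m}w\Big),
$$

where each $\psi_S$ is real, vanishes at $0$ and $1$, and satisfies $\|\psi_S\|_{\rm Lip}\le M/S$.

Call the points $a/(2S)$, $0\le a\le2S$, the *nodes* of budget $S$. Distinct nodes of budgets below $Q$ are at least $1/(2Q^2)=5w$ apart. The bumps therefore have disjoint supports inside $(0,1)$. On the nodes of budgets below $Q$, we have $\delta=0$ and

$$
\dot\delta(m)=\begin{cases}\psi_S(m),&m\in\mathcal P_S\text{ with }N\le S<Q,\\0,&\text{otherwise.}\end{cases}\tag{B.2}
$$

No point of $\mathcal P_S$ is a node of a smaller budget. Hence $\psi_S$ has no effect on the sampler at budgets below $S$.

Interpolating between $\|\dot\delta\|_\infty\le CM/N$ and $\|\ddot\delta\|_\infty\le CM/(Nw)$ gives

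$$
\|\delta\|_{1,\gamma}\le CMQ^{2\gamma}/N.\tag{B.3}
$$

The total variation of $\dot\delta$ can be of order $MQ$. The next lemma shows that its quadrature errors are much smaller, at every budget.

**Lemma B.1.** *For every $\eta>0$ there is $C_\eta$ such that every $(N,Q,M)$-correction and every Lipschitz function $G$ satisfy*

$$
\Delta(G\dot\delta)\le C_\eta Q^\eta M\|G\|_{\rm Lip}.
$$

*Proof.* **Step 1: Freeze $G$ on each bump.** Normalize $M=\|G\|_{\rm Lip}=1$. Put $\Psi_S=G\psi_S$ and

$$
F(t)=\sum_{N\le S<Q}\sum_{m\in\mathcal P_S}\Psi_S(m)\,\chi'\Big(\frac{t-m}w\Big).
$$

On a bump centered in $\mathcal P_S$, the function $G\dot\delta-F$ has variation at most $Cw/S$. Its total variation is thus at most $CwQ\le C$. It remains to bound $\Delta(F)$.

**Step 2: Bound the Fourier coefficients.** Since $\Psi_S$ vanishes at both endpoints, its periodic extension is Lipschitz, with norm at most $1/S$. Integration by parts, and Cauchy–Schwarz combined with Parseval, give

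$$
|\widehat\Psi_S(j)|\le\frac C{S(1+|j|)},\qquad\sum_{|j|>Q^2}|\widehat\Psi_S(j)|\le\frac C{SQ}.
$$

Let $\widehat\chi(u)=\int\chi(t)e^{-2\pi iut}\,dt$. Expanding each $\Psi_S$ in its Fourier series gives

$$
\widehat F(n)=2\pi i\,w^2n\,\widehat\chi(wn)\,B(n),\qquad B(n)=\sum_{N\le S<Q}\sum_{j\in\mathbb Z}\widehat\Psi_S(j)\,\mathfrak c_{2S}(j-n),
$$

where $\mathfrak c_{2S}(u)=\sum_{m\in\mathcal P_S}e^{2\pi ium}$ is a Ramanujan sum. With $g=\gcd(q,u)$, one has $\mathfrak c_q(u)=\mu(q/g)\varphi(q)/\varphi(q/g)$ (Hardy and Wright, 2008, Chapter XVI). Hence $|\mathfrak c_q(u)|\le\gcd(q,u)\le q$.

Let $n\ne0$. The terms of $B(n)$ with $|j|>Q^2$ contribute at most $C$. The terms with $j=n$ contribute at most $CQ/|n|$. For the remaining terms, $u=j-n$ satisfies $0<|u|\le Q^2+|n|$, and

$$
\sum_{S<Q}\frac{\gcd(2S,u)}S\le2\sum_{l\mid u}\ \sum_{S<Q,\ l\mid S}\frac lS\le2\tau(|u|)(1+\log Q).
$$

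Summing over $|j|\le Q^2$ adds one more logarithm. The divisor bound now yields

$$
|B(n)|\le C_\eta(Q^2+|n|)^{\eta/2}+CQ/|n|.
$$

We have $Q^2+|n|\le10Q^2(1+w|n|)$ and $wQ\le1$, and $\widehat\chi$ decays faster than every power. Therefore

$$
|\widehat F(n)|\le C_\eta Q^\eta\frac w{(1+w|n|)^2}.
$$

**Step 3: Sum over the aliased frequencies.** The periodic extension of $F$ is smooth. For every budget $S\ge1$,

$$
|E_S(F)|=\Big|S\sum_{l\ne0}(-1)^l\widehat F(lS)\Big|\le2C_\eta Q^\eta\sum_{l\ge1}\frac{wS}{(1+wSl)^2}\le2C_\eta Q^\eta .
$$

The last step compares the sum with $\int_0^\infty(1+u)^{-2}\,du=1$. ∎

### B.2 Moments of the sampling error

From now on $k\ge2$ is an integer. In expressions $k^{\pm C}$, the exponent $C$ is an absolute constant that may change between occurrences.

**The complex domain.** Let $\Gamma$ be the positively oriented boundary of $\{z\in\mathbb C:\operatorname{dist}(z,[0,1])\le k^{-2}\}$. Let $\Omega_k$ be the image of the closed exterior of $\Gamma$, including $\infty$, under $s=1-1/z$. The sets $\Omega_k$ are compact, and their interiors exhaust $\mathbb C\setminus(-\infty,0]$.

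Call an admissible schedule *tame* if $|\dot\beta+1|\le1/2$. For such a schedule, put

$$
\rho(t)=\beta(t)^2+t^2,\qquad x(t)=t^2/\rho(t).
$$

Then $(1-t)/2\le\beta\le1$ and $1/5\le\rho\le2$. The function $x$ maps $[0,1]$ onto itself, with an absolute bound on its Lipschitz constant. For $s=1-1/z$,

$$
\frac1{v(t;s)}=\frac z{\rho(t)\,(z-x(t))}.
$$

On $\Omega_k$ we thus have $|s|\le1+k^2$ and $|1/v|\le5(1+k^2)$. It follows that

$$
\|1/v(\cdot\,;s)\|_{\rm Lip}\le k^C,\qquad\|A(\cdot\,;s)\|_\infty\le k^C\qquad(s\in\Omega_k).\tag{B.4}
$$

**The pairing.** For $f$ holomorphic near $\Omega_k$, and $\phi$ holomorphic on and inside $\Gamma$, define

$$
\langle f,\phi\rangle=\frac1{2\pi i}\oint_\Gamma f(1-1/z)\,\phi(z)\,\frac{dz}z.
$$

Cauchy's formula, applied in $z$ and in $s$ respectively, gives

$$
\Big\langle\frac1{v(t;\cdot)},\phi\Big\rangle=\frac{\phi(x(t))}{\rho(t)},\qquad\Big\langle f,\frac1{1-z+s_0z}\Big\rangle=f(s_0)\quad(s_0\in\operatorname{int}\Omega_k).\tag{B.5}
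$$

**The moments.** Enlarge $\mathcal E$ if necessary so that it is infinite, and enumerate it as $a_1,a_2,\dots$. Let $r(k)$ be the largest integer $r\in[0,k/2]$ for which

$$
\omega(z)=\prod_{j=1}^r(1-z+a_jz)
$$

satisfies $|\omega|,\ |1/\omega|,\ |(1/\omega)'|\le k$ on and inside $\Gamma$. The value $r=0$ always qualifies. Each fixed $r$ qualifies for large $k$, because no factor vanishes on $[0,1]$. Hence $r(k)\to\infty$.

Use $r=r(k)$ in $\omega$. Let $P_0,\dots,P_{k-1}$ be the orthonormal Legendre polynomials on $[0,1]$, and set

$$
\phi_j=P_j/\omega,\qquad\Lambda_kf=\big(\langle f,\phi_j\rangle\big)_{0\le j<k}.
$$

On $[0,1]$ we have $|P_j|\le\sqrt{2j+1}$, and Markov's inequality states that $\|P'\|_\infty\le2k^2\|P\|_\infty$ when $\deg P<k$. Taylor expansion at the nearest point of $[0,1]$ then gives $|P_j|\le e^2\sqrt{2j+1}$ on $\Gamma$. Consequently,

$$
\|\phi_j\|_{\rm Lip}\le k^C,\qquad|\Lambda_kf|\le k^C\sup_{\Omega_k}|f|.\tag{B.6}
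$$

The vector $\Lambda_kf$ is real when $f(\bar s)=\overline{f(s)}$, which holds in all our applications.

**Lemma B.2.** *Suppose $\Lambda_kf=0$. Then $f(a_j)=0$ for $j\le r(k)$. Moreover, for each $\kappa\ge1$ and all $k$ large enough in terms of $\kappa$,*

$$
\sup_{s\in[1/\kappa,\kappa]}|f(s)|\le C_\kappa k^2\Big(\frac\kappa{\kappa+1}\Big)^{k/2}\sup_{\Omega_k}|f|.
$$

*Proof.* The hypothesis says that $\langle f,P/\omega\rangle=0$ whenever $\deg P<k$. For $j\le r(k)$, the function $(1-z+a_jz)^{-1}$ has this form. Also $a_j\in\operatorname{int}\Omega_k$, because $\omega$ has no zero on or inside $\Gamma$. The first claim follows from (B.5).

Every polynomial of degree below $k/2$ also has this form. Expand

$$
\frac1{1-z+sz}=\frac2{1+s}\sum_{j\ge0}\Big(\frac{1-s}{1+s}\,(2z-1)\Big)^j.
$$

For $z\in\Gamma$ and $s\in[1/\kappa,\kappa]$, the ratio of this series has modulus at most $\frac{\kappa-1}{\kappa+1}(1+2k^{-2})$, which is at most $\frac\kappa{\kappa+1}$ for large $k$. Only the terms with $j\ge k/2$ contribute to (B.5). Since $\Gamma$ has bounded length and $|1/z|\le k^2$ on it, the bound follows. ∎

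### B.3 Calibrating one block of budgets

**Lemma B.3.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $H\ge1$ and $k^{2C_0}H\le N<Q$, and suppose $\tau(S)\le k$ for all $S<Q$. Let $b$ be an admissible schedule with $|\dot b+1|\le1/4$ and*

$$
\Delta(G\dot b)\le H\|G\|_{\rm Lip}\qquad\text{for every Lipschitz }G.\tag{B.7}
$$

*Then there is an $(N,Q,k^{C_0}H)$-correction $\delta$ such that the errors of the schedule $b+\delta$ satisfy*

$$
\Lambda_ke_S=0,\qquad\sup_{\Omega_k}|e_S|\le k^{C_0}\qquad(N\le S<Q).
$$

*Proof.* Put $M=k^{C_0}H$. None of the exponents $C$ below depends on $C_0$, which we take sufficiently large in terms of them.

**Step 1: Separate the quadrature error.** Let $v,A,\rho,x$ refer to $b$, and let $\tilde A$ be the field of $b+\delta$. Every $(N,Q,M)$-correction has $\|\dot\delta\|_\infty\le\|\chi'\|_\infty k^{-C_0}\le1/4$. So $b+\delta$ is tame, and $|\tilde A|\le k^C$ on $[0,1]\times\Omega_k$.

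For $S\ge N$, it follows that $|g_n-1|\le k^C/S\le1/2$ and $|\log g_n-h\tilde A(m_n)|\le k^Ch^2$. Thus $e_S$ is holomorphic near $\Omega_k$. By (2), on $\Omega_k$ we have

$$
Se_S=E_S(\tilde A)+R_S,\qquad|R_S|\le k^C,\qquad|e_S|\le k^C.\tag{B.8}
$$

Since $A=\dot b\,(b/v)+st/v$, the bounds (B.4) and (B.7) also give

$$
\Delta(A(\cdot\,;s))\le k^CH\qquad(s\in\Omega_k).\tag{B.9}
$$

**Step 2: Write the equations for one budget.** We choose the functions $\psi_S$ in increasing order of $S$, keeping those not yet chosen equal to zero. Suppose $\Lambda_ke_{S'}=0$ for $N\le S'<S$. By (B.2) and (2), the choice of $\psi_S$ changes neither $e_{S'}$ nor $E_{S'}(\tilde A)$ for $S'<S$.

Let $\Phi(t)=(\phi_j(x(t)))_{j<k}$, and take

$$
\psi_S(t)=t(1-t)\,\theta^\top\Phi(t),\qquad\theta\in\mathbb R^k.
$$

By (B.6), $\|\psi_S\|_{\rm Lip}\le k^{C_1}|\theta|$ for an absolute constant $C_1$. Every $\theta$ in the ball $\mathcal B=\{|\theta|\le k^{-C_1}M/S\}$ therefore gives an $(N,Q,M)$-correction.

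At $m\in\mathcal P_S$ we have $\tilde A(m;s)=A(m;s)+\psi_S(m)b(m)/v(m;s)$. Combining this with (B.1), (B.5) and (B.8) yields

$$
S\Lambda_ke_S=L\theta+U(\theta),\tag{B.10}
$$

where, with $V(t)=t(1-t)b(t)/\rho(t)$,

$$
L=\sum_{m\in\mathcal P_S}V(m)\Phi(m)\Phi(m)^\top,
$$

$$
U(\theta)=\Lambda_k\Big[E_S^*(A)+R_S-\sum_{l\mid S,\ l\text{ odd},\ l>1}\mu(l)E_{S/l}(\tilde A)\Big].
$$

**Step 3: Bound the inherited error.** Consider a term of the last sum. If $S/l<N$, then $E_{S/l}(\tilde A)=E_{S/l}(A)$, which is controlled by (B.9). If $S/l\ge N$, that budget is already calibrated, so (B.8) gives

$$
\Lambda_kE_{S/l}(\tilde A)=-\Lambda_kR_{S/l}.
$$

This identity keeps the errors from compounding along chains of divisors. The sum has at most $\tau(S)\le k$ terms, and $|E_S^*(A)|\le k\Delta(A)$. Hence

$$
|U(\theta)|\le k^CH\qquad(\theta\in\mathcal B).\tag{B.11}
$$

**Step 4: Invert the linear response.** Let $\xi\in\mathbb R^k$ be a unit vector. By orthonormality, $\max_{[0,1]}|\sum_j\xi_jP_j|\ge1$. Since $x$ is onto and $|\omega|\le k$, we get $\max|\xi^\top\Phi|\ge1/k$.

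The function $\xi^\top\Phi$ has Lipschitz norm at most $k^C$. Its modulus is therefore at least $1/(2k)$ on a subinterval of $[0,1]$ of length at least $k^{-C}$. As $V\ge t(1-t)^2/4$, the function $F=V\cdot(\xi^\top\Phi)^2$ satisfies $\int_0^1F\ge k^{-C}$ and $\|F\|_{\rm Lip}\le k^C$. By (B.1),

$$
\xi^\top L\xi\ge|\mathcal P_S|\int_0^1F-\tau(S)\|F\|_{\rm Lip}\ge Sk^{-C-1}-k^{C+1}.
$$

Because $S\ge k^{2C_0}$, the second term is at most half the first. Thus $\|L^{-1}\|\le k^C/S$.

By (B.11), the continuous map $\theta\mapsto-L^{-1}U(\theta)$ has values of norm at most $k^CH/S$ on $\mathcal B$. For $C_0\ge C+C_1$, it maps $\mathcal B$ into itself. Brouwer's theorem provides a fixed point, at which (B.10) vanishes. This completes the induction on $S$. ∎

### B.4 From blocks to a single schedule

*Proof of Theorem 2.* **Step 1: Choose the scales.** Since $\gamma<1/2$, we can choose $\sigma\in(0,1/4)$ and then $\eta>0$ such that

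$$
\nu:=1-\sigma-2\gamma(1+\sigma)>0,\qquad(C_0+2)\eta<\sigma^2/2.
$$

For a large $N_0$, define

$$
N_{i+1}=N_i^{1+\sigma},\qquad k_i=\lfloor N_i^\eta\rfloor,\qquad H_i=N_i^{\sigma/2},\qquad M_i=k_i^{C_0}H_i.
$$

Then $M_i\le N_i^\sigma$ and $k_i^{2C_0}H_i\le N_i$. If $N_0$ is large enough, then for every $i$ we also have $k_i\ge2$ and, by the divisor bound, $\tau(S)\le k_i$ for all $S<N_{i+1}$.

**Step 2: Iterate the block construction.** The schedule $b_0(t)=1-t$ satisfies (B.7) with $H=H_0$. Suppose that $|\dot b_i+1|\le1/4$ and that $b_i$ satisfies (B.7) with $H=H_i$. Lemma B.3, applied with $k=k_i$, gives an $(N_i,N_{i+1},M_i)$-correction $\delta_i$. Set $b_{i+1}=b_i+\delta_i$. By (B.3),

$$
\|\delta_i\|_{1,\gamma}\le CN_i^{\sigma-1+2\gamma(1+\sigma)}=CN_i^{-\nu}.
$$

For large $N_0$, the sum of these bounds over all $i$ is below $\min\{\varepsilon,1/4\}$. In particular, $|\dot b_{i+1}+1|\le1/4$.

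By Lemma B.1, $b_{i+1}$ satisfies (B.7) with constant

$$
H_i+C_\eta N_{i+1}^\eta M_i\le H_i\big(1+C_\eta N_i^{(C_0+2)\eta}\big)\le H_iN_i^{\sigma^2/2}=H_{i+1}.
$$

The second inequality holds for every $i$ once $N_0$ is large. The induction therefore continues indefinitely.

**Step 3: Pass to the limit.** The schedules $b_i$ converge in $C^{1,\gamma}$ to an admissible $\beta$ with $\|\beta-(1-t)\|_{1,\gamma}<\varepsilon$ and $\dot\beta\le-3/4$.

Let $N_i\le S<N_{i+1}$. By (B.2), every $\delta_j$ with $j>i$ vanishes, together with its derivative, at the nodes of budget $S$. So $\beta$ and $b_{i+1}$ have the same error $e_S$, and

$$
\Lambda_{k_i}e_S=0,\qquad\sup_{\Omega_{k_i}}|e_S|\le k_i^{C_0}.
$$

Lemma B.2 gives $e_S(a_j)=0$ for $j\le r(k_i)$. Since $r(k_i)\to\infty$, each $s\in\mathcal E$ satisfies $D_S(s)=\sqrt s$ for all large $S$. A covariance has finitely many eigenvalues, so (1) proves part (b).

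For large $S$, Lemma B.2 also gives

$$
\sup_{s\in[1/\kappa,\kappa]}|e_S(s)|\le C_\kappa k_i^{C_0+2}\Big(\frac\kappa{\kappa+1}\Big)^{k_i/2},
$$

and $k_i\ge S^{\eta/2}$. By (1), $J_S=\sum_js_j\big(\exp(e_S(s_j))-1\big)^2$. Hence $J_S\le d\exp(-S^{\eta/3})$ beyond a threshold that depends only on $\kappa$ and the schedule. This proves part (a) with $c=\eta/3$, which depends only on $\gamma$. ∎
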